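# Traffic Equilibria on Planar Networks with Boundary Zones Described via Almost Linearly Many Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Peterson reduce the traffic equilibrium problem to the minimization of a separable convex function over a polyhedral cone in $E_n$, where $n$ is the number of links plus the number of commodities. No variable records the flow of a particular commodity on a particular link. We ask how much of this economy survives when the cone has to be written down.

Suppose that the directed network is planar with $M$ links, that its $K$ origins and destinations ("zones") lie on one face, and that all paths are feasible. We construct an exact formulation with $(M+K^2)\,2^{O(\sqrt{\log M})}$ linear inequalities, each having at most four terms with coefficients $\pm1$. It is independent of the cost and demand curves. When a fixed fraction of all pairs of zones are commodities, its size is $n^{1+o(1)}$, and no linear description of the same cone has size less than $n$. The classical formulations have size of order $n^{3/2}$ in this case if $K$ is of order $\sqrt M$. A street grid with overpasses does require order $n^{3/2}$, so planarity cannot be dropped.

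The main tool is a system of $N^{2+o(1)}$ inequalities that replaces the $N^3$ inequalities for the min-plus product of two $N\times N$ "Monge matrices".

**TABLE OF CONTENTS**

1. Introduction
2. The Model
3. The Key Construction
4. Closing a Seam
5. Network Dissection
6. The Main Representation Theorem
7. Lower Bounds
8. Computational Considerations

References

## 1. Introduction

Hall and Peterson [8] extend the theory of monotone networks to multicommodity traffic by putting a pair of dual polyhedral cones $X$ and $Y$ in the place of a pair of orthogonal vector spaces. All interaction between commodities is then contained in the cones. Their section 10 points to the cost of doing so: $Y$ is given by one inequality per path, and they know no way to obtain inequalities for $X$ except by computing the generators of $Y$. We determine, up to a factor $n^{o(1)}$, how far these descriptions can be shortened for planar networks with zones on one face and a dense table of trips. We allow auxiliary variables, and we modify the cones in a way that leaves the equilibrium flows unchanged.

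Three descriptions are classical.

- The "metric inequalities" of Iri [10] and of Onaga and Kakusho [16] need no auxiliary variables but can be exponentially numerous.
- Keeping one flow vector for each origin gives size $O(KM)$. Bienstock, Chopra, Günlük and Tsai [4] compare this approach with the first.
- On a planar network with $r$ commodities, nested dissection [12] gives size $O((M+r)\sqrt M)$ by routing traffic through separator nodes. Separators are used in a similar way for spanning trees in [3].

For a square street grid with trips between all boundary intersections, the last two sizes are both of order $n^{3/2}$. We know of no smaller exact formulation in the literature, even for that example. The theorem of Okamura and Seymour [15] reduces the metric inequalities to cut inequalities in this setting, but it concerns undirected networks and leaves exponentially many inequalities. The linear-size planar formulation of Williams [18] concerns spanning trees.

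Theorem 4 lowers the exponent from $3/2$ to $1+o(1)$, for every directed planar network with zones on one face and a dense table of trips. The commodities may cross one another in any pattern. Theorem 5 shows that the exponent cannot be lowered further, and that it returns to $3/2$ on a grid with overpasses.

For any one cost vector, all distances between boundary nodes can be computed in almost linear time, as shown by Fakcharoenphol and Rao [7] and by Klein [11]. The Monge property of these distances is well known [2,6,7], and Monge matrices can be multiplied quickly by matrix searching [1]. Such algorithms, however, choose which comparisons to make after seeing the costs. A formulation must use the same inequalities for every cost vector, so it needs a different mechanism.

That mechanism is given in section 3, where many different blocks of a min-plus product are made to share one subsystem. Related ideas appear in Hrubeš [9], where a positive margin absorbs an error of low rank, and in Liu [14], where inequalities are saved in Cartesian products of polytopes. Section 4 handles paths that cross a dividing line many times by reducing them to Monge products, in the spirit of Strassen's reduction of inversion to multiplication [17]. Section 5 cuts the network into discs. It combines the tree separators of Lipton and Tarjan [13] with a minimal-disc argument modeled on that of Chang and Erickson [5].

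## 2. The Model

### 2.1. The cones

We use the notation of [8]. A directed network has "return links" $1,\dots,r$, one for each commodity, and "real links" $r+1,\dots,n$. We put $M\triangleq n-r$ and assume $M\ge2$. Different commodities have different origin-destination pairs. Each commodity has distinct endpoints and at least one path, and all of its paths are feasible. A *zone* is a node that is an origin or a destination, and $K$ is the number of zones. Thus $r\le K^2$ and $K\le 2M$. Planarity always refers to the real links alone.

Let $\delta^j\in E_n$ be the incidence vector of the $j$th circuit, that is, of a path together with its commodity's return link. Then

$$X\triangleq\Big\{\sum_j z_j\delta^j \;\Big|\; z\ge0\Big\},\qquad Y\triangleq\{y\mid\langle\delta^j,y\rangle\ge0\text{ for each }j\}.$$

Whenever we discuss equilibria we assume hypotheses $(H_1)$–$(H_6)$ of [8], that each demand curve admits a positive input flow, and that a feasible circuit flow exists. Hall and Peterson integrate the cost and demand curves to obtain conjugate separable convex functions $g=\sum g_k$ and $h=\sum h_k$. On a real link, $g_k$ is strictly increasing on an interval starting at $0$ (we set it to $+\infty$ elsewhere), and $h_k$ vanishes on $(-\infty,0]$. Let $S^*$ be the set of minimizers of $g$ on $X$, and $T^*$ that of $h$ on $Y$. By Theorems 1 and 5 and Corollary 2B of [8], both sets are nonempty, and the equilibrium pairs of total flows and quasi-revenue-cost vectors form the set $S^*\times T^*$.

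We work with the dual cones

$$X^+\triangleq X+\{x\ge0\mid x_1=\dots=x_r=0\},\qquad Y^+\triangleq\{y\in Y\mid y_k\ge0\text{ for }k>r\}.$$

A vector $x$ lies in $X^+$ exactly when the input flows $x_1,\dots,x_r$ can be routed within the capacities $x_{r+1},\dots,x_n$. A vector $y$ lies in $Y^+$ exactly when its real link costs are nonnegative and

$$y_i+(\text{least cost of a path for commodity }i)\ge0\qquad\text{for }i=1,\dots,r.\tag{1}$$

Corollary 4A will show that these cones yield the same equilibrium flows as $X$ and $Y$.

### 2.2. Descriptions

A *description* of $Y^+$ is a linear system $Py+Qv\ge0$ that is solvable in $v$ exactly when $y\in Y^+$. Its *size* is the number of inequalities. By the Farkas lemma, each description also gives

$$X^+=\{P^{T}\mu\mid Q^{T}\mu=0,\ \mu\ge0\}.\tag{2}$$

A system of homogeneous linear inequalities is *sparse* if each inequality has at most four terms, all with coefficient $\pm1$. An equation counts as two inequalities.

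We assemble descriptions from smaller systems. Let $\varphi$ map a matrix, or a pair of matrices, to a matrix. A system in an input $U$, an output $V$ and auxiliary variables *encodes $\varphi$ on a class of inputs* if

(I) every solution satisfies $V\le\varphi(U)$ entrywise, whether or not $U$ is in the class;

(II) for every $U$ in the class there is a solution with $V=\varphi(U)$.

We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement.

## 3. The Key Construction

A real matrix $F$ is *Monge* if

$$F(i,j)+F(i',j')\le F(i,j')+F(i',j)\qquad\text{for }i<i',\ j<j'.$$

The *min-plus product* of $F$ and $G$ is $(F\otimes G)(i,k)\triangleq\min_j\{F(i,j)+G(j,k)\}$.

A product of Monge matrices is Monge. To see this, take $i<i'$ and $k<k'$, and let $j$ and $j'$ attain the minima for $(i,k')$ and $(i',k)$. Use the smaller of $j,j'$ for $(i,k)$ and the larger for $(i',k')$. The required inequality follows from that for $G$ if $j\le j'$, and from that for $F$ otherwise.

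The obvious encoding of the product has one inequality for each triple $(i,j,k)$. For Monge factors, far fewer suffice.

**Theorem 1.** *For matrices with at most $N$ rows and columns ($N\ge2$), the min-plus product is encoded on pairs of Monge matrices by a sparse system of size $N^2\,2^{O(\sqrt{\log N})}$.*

**Proof.** Consider functions on the cube $\{0,\dots,N-1\}^3$, with subscripts $t$ read modulo 3. Call $f$ *pairwise* if

$$f(u)=\sum_{t=1}^3T_t(u_t,u_{t+1})\tag{3}$$

for some tables $T_1,T_2,T_3$. Call it *plain* if the tables can be chosen nonnegative. Every nonnegative function of only two coordinates is plain.

For $v\in\{0,\dots,N\}^3$, define the *step function* $\theta_v(u)$ to be $1$ if the three bits $[u_t\ge v_t]$ agree, and $0$ otherwise. Among three bits, either no pair or exactly two pairs disagree. Hence

$$1-\theta_v(u)=\tfrac12\sum_{t=1}^3\big|\,[u_t\ge v_t]-[u_{t+1}\ge v_{t+1}]\,\big|.\tag{4}$$

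Thus $\theta_v$ is pairwise and $1-\theta_v$ is plain.

**Lemma a.** *Let $N=B^L$ with integers $B\ge2$ and $L\ge0$. There is a sparse system $\Sigma_N$ of size at most $3^{L+1}BN^2$, in three tables and auxiliary variables, whose solvability for given tables depends only on the function (3). The functions for which it is solvable form a convex cone of nonnegative functions. This cone contains every plain function and every step function.*

We say that $\Sigma_N$ "accepts" these functions. For $\Sigma_1$, take the single inequality $T_1+T_2+T_3\ge0$.

Now let $N=Bs$. Divide the cube into $B^3$ boxes $sU+\{0,\dots,s-1\}^3$, with $U\in\{0,\dots,B-1\}^3$. Two boxes belong to the same *diagonal* if their indices differ by a multiple of $(1,1,1)$. Each diagonal contains an index with a zero coordinate, so there are at most $3B^2$ diagonals.

For each diagonal $\lambda$, introduce three $s\times s$ tables $T^\lambda_t$, with associated function $f^\lambda$, and impose $\Sigma_s$ on them. For each box $U$ of $\lambda$, introduce three vectors $a^U_t\in E_s$ and impose

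$$T_t(sU_t+i,\;sU_{t+1}+j)-T_t^\lambda(i,j)\;\ge\;a_t^U(i)-a_{t+1}^U(j)\tag{5}$$

for $t=1,2,3$ and $0\le i,j<s$. This defines $\Sigma_N$.

We claim that (5) can be solved for $a^U$ if and only if

$$u\mapsto f(sU+u)-f^\lambda(u)\quad\text{is plain.}\tag{6}$$

If (5) holds, its slacks are nonnegative tables whose sum is the function in (6).

For the converse, subtract nonnegative tables representing that function from the left sides of (5). The resulting tables $Z_t$ satisfy $Z_1(i,j)+Z_2(j,k)+Z_3(k,i)=0$ identically. Setting $k=0$ shows that $Z_1(i,j)=a_1(i)-a_2(j)$ for some $a_1,a_2$. Setting $i=0$ then shows that $Z_2(j,k)=a_2(j)-a_3(k)$ for some $a_3$. It follows that $Z_3(k,i)=a_3(k)-a_1(i)$, and these vectors satisfy (5).

By (6) and induction, acceptance depends only on $f$, and accepted functions are nonnegative. They form a convex cone because the system is homogeneous and linear. A plain function is accepted with every $f^\lambda=0$.

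Consider a step function $\theta_v$. If some $v_t=N$, one bit is constant and $\theta_v$ is plain. Otherwise write $v=sU^0+v'$ with $0\le v'_t<s$. Choose $f^\lambda=\theta_{v'}$ for the diagonal through $U^0$, which $\Sigma_s$ accepts by induction. Choose $f^\lambda=0$ for all other diagonals. There are three kinds of boxes.

- On $U^0$, the function in (6) is zero.
- On another box of the same diagonal, the three bits are all $0$ or all $1$. The function in (6) is therefore $1-\theta_{v'}$, which is plain by (4).
- On any other box, $U_t\ne U^0_t$ for some $t$, so bit $t$ is constant. The function in (6) is nonnegative and depends on only two coordinates.

Hence $\theta_v$ is accepted.

Finally, let $\kappa_LB^{2L}$ be the size of $\Sigma_{B^L}$. There are $3B^3s^2$ inequalities (5), so $\kappa_0=1$ and $\kappa_L\le3\kappa_{L-1}+3B$. Thus $\kappa_L\le3^L(1+3B/2)\le3^{L+1}B$, which proves Lemma a.

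**Lemma b.** *Let $F$ and $G$ be $N\times N$ Monge matrices indexed from $0$, and let $V=F\otimes G$. As a function of $u=(i,\,N-1-j,\,k)$,*

$$f\triangleq F(i,j)+G(j,k)-V(i,k)$$

*is a plain function plus a nonnegative combination of step functions.*

For $1\le a<N$, put

$$\alpha_a(j)\triangleq F(a,j)-F(a-1,j),\qquad\gamma_a(k)\triangleq V(a,k)-V(a-1,k).$$

Both are nonincreasing, since $F$ and $V$ are Monge.

Fix $j$ and $k$. When $i$ passes from $a-1$ to $a$, the function $f$ changes by $\alpha_a(j)-\gamma_a(k)$. Let $J(i)$ be the least index attaining the minimum that defines $V(i,k)$. Passing from $a-1$ to $a$ adds the nonincreasing function $\alpha_a$ to the expression being minimized, so $J$ is nondecreasing. Using each of the two minimizers in the other minimum gives

$$\alpha_a(J(a))\le\gamma_a(k)\le\alpha_a(J(a-1)).$$

The change in $f$ is therefore nonpositive if $J(a)\le j$ and nonnegative if $J(a-1)\ge j$. The first condition holds on an initial range of $a$, the second holds on a final range, and at most one $a$ satisfies neither. So $f$ is first nonincreasing and then nondecreasing in $i$. Consequently

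$$f=\min_i f+\sum_a\Big([i\ge a]\,\big(\alpha_a(j)-\gamma_a(k)\big)_++[i<a]\,\big(\gamma_a(k)-\alpha_a(j)\big)_+\Big),$$

where $\xi_+\triangleq\max\{\xi,0\}$.

The first term is a nonnegative function of $(j,k)$, hence plain. The term with index $a$ equals

$$\int_{-\infty}^{\infty}\Big[\text{the bits }[i\ge a],\ [\alpha_a(j)>\tau],\ [\gamma_a(k)\le\tau]\text{ agree}\Big]\,d\tau .$$

The three bits are nondecreasing in $u_1$, $u_2$ and $u_3$ respectively. The integrand is therefore a step function of $u$ for each $\tau$. It is piecewise constant in $\tau$, with finitely many pieces, and it vanishes for large $|\tau|$. This proves Lemma b.

To prove the theorem, take $L=\lceil\sqrt{\log_2N}\,\rceil$ and $B=2^L$, so that $N\le B^L\le 4^LN$. Enlarge $F$, $G$ and $V$ to order $B^L$ by repeating their last rows and columns. Reverse the index $j$, and impose $\Sigma_{B^L}$ on the tables given by $F$, $G$ and $-V$. Property (I) holds because accepted functions are nonnegative. Property (II) follows from the two lemmas. q.e.d.

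## 4. Closing a Seam

A product accounts for paths that cross a dividing line once. In a general network, a path may cross it many times in both directions. We now show that allowing this costs only a further logarithmic factor.

Consider finitely many distinct points on a circle, called *ports*, each marked as an *entry* or an *exit*. Let $D$ be a real matrix with a row for each entry and a column for each exit. It is *circular Monge* if

$$D(s,t')+D(s',t)\le D(s,t)+D(s',t')\quad\text{whenever the chords }st\text{ and }s't'\text{ cross.}\tag{7}$$

Equivalently, whenever some entries and some exits lie in two disjoint arcs, their submatrix is Monge when the entries are listed counterclockwise and the exits clockwise. Two entries and two exits that alternate around the circle impose no condition.

If an exit $x$ and an entry $e$ are neighbors on the circle, *joining* them means deleting both and replacing each remaining $D(s,t)$ by

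$$\min\{D(s,t),\ D(s,x)+D(e,t)\}.\tag{8}$$

A *seam* $\Lambda$ of length $m$ is a run of $2m$ consecutive ports in which the $i$th from the start and the $i$th from the end are always one entry and one exit. Joining these pairs from the middle outward produces a matrix $D^\Lambda$ on the remaining ports. The map $D\mapsto D^\Lambda$ is order preserving, and it also makes sense when some values are $+\infty$.

Let $x_1,\dots,x_m$ be the exits of $\Lambda$ listed clockwise, and $e_1,\dots,e_m$ its entries listed counterclockwise. Expanding (8) repeatedly shows that

$$D^\Lambda(s,t)=\min\Big\{D(s,t),\ \min_{i,k}\{D(s,x_i)+W(i,k)+D(e_k,t)\}\Big\},\tag{9}$$

where $W(i,k)\in(-\infty,+\infty]$ depends only on the seam and on the submatrix of $D$ indexed by its ports.

**Theorem 2.** *For each arrangement of at most $N$ ports ($N\ge2$) and each seam $\Lambda$, the map $D\mapsto D^\Lambda$ is encoded on circular Monge matrices by a sparse system of size $N^2\,2^{O(\sqrt{\log N})}$.*

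**Proof.** The first step is to check that the class of inputs is preserved.

**Lemma c.** *Joining two neighboring ports preserves the circular Monge property.*

Let $D'$ be the matrix (8), and let the chords $st$ and $s't'$ cross. If both minima are attained by their first terms, apply (7) for $D$. If both are attained by their second terms, regroup the four summands.

Otherwise we may suppose that $D'(s,t)=D(s,x)+D(e,t)$ and $D'(s',t')=D(s',t')$. The chord $s't'$ separates $s$ from $t$ but does not separate $x$ from $e$. It therefore crosses $sx$ or $et$. By (7), the sum $D'(s,t)+D'(s',t')$ is at least

$$D(s,t')+\big(D(s',x)+D(e,t)\big)\quad\text{or}\quad\big(D(s,x)+D(e,t')\big)+D(s',t),$$

respectively. Each of these is at least $D'(s,t')+D'(s',t)$. This proves Lemma c.

Theorem 1 does not apply directly to (9), because $W$ need not be Monge. We obtain a Monge substitute for $W$ by closing the same seam in another arrangement of ports.

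Let $\Omega$ be the arc complementary to $\Lambda$. Call an entry-exit pair $(s,t)$ of $\Omega$ *forward* if $s$ precedes $t$ clockwise within $\Omega$, and *backward* otherwise. The *reduced arrangement* keeps $\Lambda$ and replaces the ports of $\Omega$ by new entries $p_i$ and exits $q_k$, in the clockwise order

$$p_m,\dots,p_1,\ q_1,\dots,q_m.$$

**Lemma d.** *Let $D$ be circular Monge, let $m\ge1$, and suppose that a forward pair exists. There is a circular Monge matrix $\Delta$ on the reduced arrangement such that*

$$\Delta(e_k,x_i)=D(e_k,x_i),\qquad\Delta(p_i,x_i)=0,\qquad\Delta(e_k,q_k)=0\tag{10}$$

*for all $i,k$, and such that every forward pair satisfies*

$$D^\Lambda(s,t)\le D(s,x_i)+\Delta^\Lambda(p_i,q_k)+D(e_k,t)\qquad\text{for all }i,k.\tag{11}$$

Let $s$ and $t$ range over the entries and exits of $\Omega$. Starting from (10), prescribe the increments

$$\Delta(p_i,x_{j+1})-\Delta(p_i,x_j)\triangleq\begin{cases}\min_s\{D(s,x_{j+1})-D(s,x_j)\}&\text{if }j<i,\\ \max_s\{D(s,x_{j+1})-D(s,x_j)\}&\text{if }j\ge i,\end{cases}$$

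$$\Delta(e_{j+1},q_k)-\Delta(e_j,q_k)\triangleq\begin{cases}\min_t\{D(e_{j+1},t)-D(e_j,t)\}&\text{if }j<k,\\ \max_t\{D(e_{j+1},t)-D(e_j,t)\}&\text{if }j\ge k.\end{cases}$$

Complete the matrix by

$$\Delta(p_i,q_k)\triangleq\Delta(p_i,x_1)+\Delta(e_1,q_k)+c,$$

where

$$c\triangleq\max_{(s,t)\text{ forward}}\{D(s,t)-D(s,x_1)-D(e_1,t)\}.$$

Summing increments gives, for all indices,

$$D(s,x_j)\le D(s,x_i)+\Delta(p_i,x_j),\qquad D(e_j,t)\le\Delta(e_j,q_k)+D(e_k,t).\tag{12}$$

For a forward pair, (12) with $j=1$ and the definition of $c$ give

$$D(s,t)\le D(s,x_i)+\Delta(p_i,q_k)+D(e_k,t).\tag{13}$$

Now expand $\Delta^\Lambda(p_i,q_k)$ by (9). By (10), the same $W$ appears as for $D$. If the minimum is attained by the first term, (11) follows from (13). If it is attained by a term involving $W$, (11) follows from (12).

It remains to verify (7) for $\Delta$. Take two entries and two exits that do not alternate. If all four lie in $\Lambda$, the inequality is inherited from $D$. The other cases are as follows.

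*Both exits lie in $\Lambda$, and at least one entry is new.* Neither entry lies between the two exits within $\Lambda$. The inequality is thus a sum of inequalities for consecutive exits $x_j,x_{j+1}$. If both entries are new, these hold because the prescribed increment is nonincreasing in $i$. If only one entry is new, its increment equals that of some entry $s$ of $\Omega$. That entry has the same position relative to $\Lambda$, so the inequality for $D$ applies.

*Both entries lie in $\Lambda$, and at least one exit is new.* The same argument applies with rows and columns interchanged.

*Both entries are new, and at least one exit is new.* The exits appear clockwise as $q_1,\dots,q_m,x_1,\dots,x_m$. On the new rows, each column $q_k$ differs from column $x_1$ by a constant. So the inequality is an equation or reduces to the first case.

*Both exits are new, and exactly one entry is new.* On the new columns, each row $p_i$ differs from row $e_1$ by a constant. The inequality is an equation or reduces to the second case.

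*The ports are $p,q,e,x$, with $p,q$ new and $e,x$ in $\Lambda$.* Since they do not alternate, $x$ precedes $e$ clockwise in $\Lambda$. Thus $x_1,x,e,e_1$ occur in that order, possibly with $x=x_1$ or $e=e_1$. The first two cases give

$$\Delta(p,x_1)+D(e,x)\le\Delta(p,x)+D(e,x_1),$$
$$\Delta(e_1,q)+D(e,x_1)\le\Delta(e,q)+D(e_1,x_1).$$

For every forward pair, the chords $sx_1$ and $e_1t$ cross, so (7) gives $c\le-D(e_1,x_1)$. Adding these three inequalities yields

$$\Delta(p,q)+D(e,x)\le\Delta(p,x)+\Delta(e,q),$$

as required. This proves Lemma d.

We now build the system, with input $D$ and output $D'$. Suppose for the moment that encodings are available for reduced arrangements with seams of length $m$. Impose $D'(s,t)\le D(s,t)$ on $\Omega$. This is all that is needed if $m=0$. If $m\ge1$ and forward pairs exist, add the following.

1. A variable matrix $\Delta$ on the reduced arrangement, subject to (10).
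2. An encoding of $\Delta\mapsto\Delta^\Lambda$, with output $\Delta'$.
3. Two systems from Theorem 1 that successively multiply the matrices $(D(s,x_i))$, $\Delta'$ and $(D(e_k,t))$, with final output $V$. Here $s$ is listed counterclockwise and $t$ clockwise.
4. The inequalities $D'(s,t)\le V(s,t)$ for forward pairs.

Treat backward pairs by a second such construction on the mirror image of the circle. Reflection preserves (7).

In any solution, (9) and (10) give $\Delta'(p_i,q_k)\le\Delta^\Lambda(p_i,q_k)\le W(i,k)$. Hence $D'\le D^\Lambda$ by (9), which is property (I).

If $D$ is circular Monge, take $\Delta$ from Lemma d and put $\Delta'=\Delta^\Lambda$. Lemma c shows that $\Delta'$ is Monge. The other two factors are Monge by (7), so the exact products are admitted in step 3. By (11), $D'=D^\Lambda$ satisfies step 4. This is property (II).

Finally we encode the reduced arrangements. For $m=1$, use the two inequalities suggested by (8). For $m\ge2$, first close the inner $\lfloor m/2\rfloor$ pairs and then the remaining $\lceil m/2\rceil$ pairs, each time by the construction just given. The composite system has property (I) because closing preserves order, and property (II) by Lemma c.

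This uses at most four reduced arrangements with seams of length at most $\lceil m/2\rceil$, and at most eight products of order at most $4m$. If $\zeta(m)$ is the largest size used for reduced arrangements with seams of length at most $m$, then

$$\zeta(m)\le4\,\zeta(\lceil m/2\rceil)+m^2\,2^{O(\sqrt{\log m})}.$$

Round $m$ up to a power of two. Each of the $O(\log m)$ levels of the recursion then contributes $m^2\,2^{O(\sqrt{\log m})}$, and the logarithm is absorbed in the last factor. The original arrangement needs at most two reduced arrangements, four products of order at most $N$, and $O(N^2)$ further inequalities. q.e.d.

## 5. Network Dissection

Theorem 2 allows two discs to be put together at a cost nearly quadratic in their numbers of ports. The usual separator decompositions produce pieces with holes, to which it does not apply. We therefore need a decomposition into discs alone.

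Let a network be drawn without crossings in a closed disc $R_0$. Its nodes lie in the interior, and some links may begin or end on the boundary. By a *disc* we mean a closed topological disc in $R_0$ whose boundary avoids the nodes and meets the links transversally in finitely many points. These points are its ports, and $\beta(R)$ is their number. A link may cross a boundary several times. A *strand* of a disc is a link segment that runs through it from boundary to boundary without meeting a node.

A *dissection* is a finite sequence of discs, ending with $R_0$, each of which is of one of three kinds:

(i) a small disc around a single node;

(ii) a *wrapping*, whose part of the network consists only of strands and, possibly, the contents of one earlier disc together with node-free segments joining each of its ports to the boundary;

(iii) a disc divided by one arc into two earlier discs.

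**Theorem 3.** *Suppose that the network has $\nu\ge2$ nodes, each of degree at most three, and that each of its components reaches the boundary of $R_0$. Then it has a dissection with*

$$\sum_R\beta(R)^2=O\big(\nu\log\nu+\beta(R_0)^2\big).$$

**Proof.** We proceed in rounds and maintain disjoint discs, called *hubs*, that already appear in the sequence and cover all nodes. Initially these are the discs of kind (i).

Within a round, regard the hubs as the vertices of a plane graph whose edges are the link segments outside them. All new boundaries avoid the hubs. A hub $v$ has degree $\beta(v)$, and we give it *weight* $\beta(v)^2$. Let $w(R)$ be the total weight inside $R$. Call a disc in the interior of $R_0$ *heavy* if it contains a hub and $w(R)\ge2\beta(R)^2$.

The graph divides a disc into faces. The *depth* of a face is the least number of edges crossed by a curve that joins it to the boundary of the disc and avoids the hubs. Faces of positive depth are *inner*.

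If a heavy disc exists, let $R^*$ be one with the fewest inner faces. Otherwise let $R^*=R_0$.

**Lemma e.** *If a disc $R\subseteq R^*$ has weight $w\ge1$, each of its faces has depth at most $4\sqrt w$.*

Suppose that a face has depth $d\ge2$. For $2\le j\le d$, take the union of the closures of the faces of depth at least $j$, and let $U_j$ be its component containing the given face. Fill any holes in $U_j$, and let $R_j$ be a thin disc neighborhood of the result. It contains a hub.

A face of depth one is joined to the boundary of $R$ by a curve that avoids $U_j$. Hence $R_j$ has fewer inner faces than $R$, and therefore fewer than $R^*$. By the choice of $R^*$, the disc $R_j$ is not heavy.

Each port of $R_j$ corresponds to an edge-end at a hub $v$ of $U_j$ that touches both a face of depth at least $j$ and a face of smaller depth. Depths of successive faces around $v$ differ by at most one. So $v$ contributes for at most $\beta(v)$ values of $j$, and it contributes at most $\beta(v)$ ports each time. Since the sets $U_j$ are nested,

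$$\sigma_j\triangleq\sum_{i=j}^d\beta(R_i)\le w(R_j)<2\beta(R_j)^2.$$

With $\sigma_{d+1}=0$, it follows that

$$\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}}\ge\frac{\beta(R_j)}{2\sqrt{\sigma_j}}>\frac13.$$

Summing gives $d-1\le3\sqrt{\sigma_2}\le3\sqrt w$, which proves Lemma e.

**Lemma f.** *A disc $R\subseteq R^*$ of weight $w\ge1$ can be divided by an arc with at most $10\sqrt w$ crossings so that each part is a wrapping or has weight at most $3w/4$. If $\beta(R)>4$, such an arc can instead be chosen so that each part receives at most three quarters of the ports of $R$.*

Draw an auxiliary circle just inside the boundary. Together with the graph in $R$, it forms a connected plane graph in which the ports are leaves. Take a breadth-first spanning tree of its dual, rooted at the unbounded face. The edges not crossed by this dual tree form a spanning tree $\mathcal T$. By Lemma e, following the dual tree joins each face to the boundary of $R$ by a curve that avoids $\mathcal T$ and crosses at most $4\sqrt w$ link segments.

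As masses on $\mathcal T$, use the hub weights for the first assertion and unit masses on the ports for the second. Choose a vertex $v$ such that each component of $\mathcal T-v$ has at most half of the total mass.

Suppose that $v$ has less than a quarter of the mass. Collect consecutive branches of $\mathcal T$ around $v$ until their mass first reaches a quarter. Their mass is then less than three quarters, and some branch remains uncollected. From the two corners at $v$ that delimit the collected branches, follow the dual tree to the boundary. Draw the two curves side by side where their routes coincide. Together they form an arc meeting $\mathcal T$ only at $v$. Move the arc off $v$, leaving $v$ with the uncollected branches. Each side then has at most three quarters of the mass.

Otherwise $v$ has at least a quarter of the mass, which can happen only when the masses are hub weights. Draw an arc that goes from the boundary to $v$ along the dual tree, closely around $v$, and back beside its outward route. It cuts off a wrapping of $v$ and leaves weight at most $3w/4$.

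In either case the two curves contribute at most $8\sqrt w$ crossings. The detour around $v$ contributes at most $\max\{2,\sqrt w\}$. This proves Lemma f.

Divide $R^*$ repeatedly, stopping at wrappings. In particular, stop at discs without hubs. For a disc with weight $w$ and $\beta$ ports, balance the ports if $\beta\ge100\sqrt w$, and balance the weight otherwise. We claim that the sum of squared port counts over this disc and all its descendants is at most

$$8\beta^2+C\,w\,(1+\log_{4/3}w),\qquad C\triangleq16\cdot110^2,\tag{14}$$

where the second term is omitted for a wrapping.

Use induction on $w$ and then on $\beta$. When the ports are balanced, the arc has at most $\beta/10$ crossings. The parts then satisfy

$$\beta_1^2+\beta_2^2\le\big(\tfrac58+\tfrac15+\tfrac1{50}\big)\beta^2\le\tfrac78\beta^2,$$

and (14) follows. When the weight is balanced, both parts have at most $110\sqrt w$ ports, so their first terms in (14) total at most $Cw$. Their second terms total at most $Cw\log_{4/3}w$. Again (14) follows. The same induction shows that the process terminates.

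Append the resulting discs to the sequence, parts before wholes. If $R^*=R_0$, we are done. Otherwise make $R^*$ a hub in place of those it contains, and begin a new round. This lowers the total weight by at least $w(R^*)/2$. The initial weight is at most $9\nu$, so the weights of all the heavy discs chosen total at most $18\nu$. Each of them has $\beta^2\le w/2$. Summing (14) over the rounds gives the stated bound. q.e.d.

## 6. The Main Representation Theorem

We now attach a matrix of variables to each disc of a dissection and connect these matrices by Theorem 2.

**Theorem 4.** *If the network is planar, its $K$ zones lie on one face, and all paths are feasible, then $Y^+$ has a sparse description of size*

$$(M+K^2)\,2^{O(\sqrt{\log M})}.$$

**Proof.** Draw the network inside a disc $R_0$ with the zones on the outer face. Give each zone one new link from the boundary and one to the boundary. Discard components without zones. Replace each node of degree greater than three by a small directed cycle, with one of the old link-ends at each of its nodes. All new links have cost zero, so least costs between zones are unchanged.

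There are now $O(M)$ nodes, and $\beta(R_0)=2K$. Take a dissection from Theorem 3.

A port is an entry or an exit according to the direction of its link. Charge the cost of each link at its tail node. For nonnegative link costs $y_k$, let $d_R(s,t)$ be the least cost of a walk inside $R$ from entry $s$ to exit $t$, or $+\infty$ if there is none.

Impose $y_k\ge0$ on all real links. For each disc $R$ of the dissection, introduce a matrix $D_R$ and the following constraints.

(i) For a disc around a node, require $D_R(s,t)$ to be at most the cost of the link leaving at $t$.

(ii) For a wrapping, require $D_R(s,t)\le0$ if $s$ and $t$ are the ends of a strand. Require $D_R(s,t)\le D_{R'}(s',t')$ if they are joined to the ports $s'$ and $t'$ of the enclosed disc $R'$.

(iii) Suppose that an arc divides $R$ into $R_1$ and $R_2$. Slit $R$ along the arc from one end, stopping just short of the other. The slit disc has the ports of both parts, and those on the two sides of the slit form a seam $\Lambda$. Introduce a matrix $\widetilde D_R$ on these ports, and require its two corresponding blocks to be at most $D_{R_1}$ and $D_{R_2}$. Impose the system of Theorem 2 with input $\widetilde D_R$ and output $D_R$.

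Finally, let $s_i$ be the entry of $R_0$ at the origin of commodity $i$, and $t_i$ the exit at its destination. Impose

$$y_i+D_{R_0}(s_i,t_i)\ge0\qquad\text{for }i=1,\dots,r.\tag{15}$$

The system is sparse. It has the stated size by Theorems 2 and 3, since every port count is polynomial in $M$.

*Every solution has $y\in Y^+$.* We show by induction that $D_R\le d_R$. This is immediate for discs of kinds (i) and (ii).

For kind (iii), $\widetilde D_R$ is at most the matrix of least costs in the slit disc, whose values between the two parts are $+\infty$. When one severed link is reconnected, a cheapest walk need use it at most once, because costs are nonnegative. So (8) gives the new least costs exactly, and closing the whole seam gives $d_R$. Since closing preserves order, property (I) gives $D_R\le d_R$.

Thus (15) implies (1).

*Every $y\in Y^+$ extends to a solution.* Put $\omega\triangleq\sum_{k>r}y_k$. Following the order of the dissection, we enlarge the network in each disc by links of cost $\omega$ while keeping it planar.

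For a disc of kind (i) or (ii), or a slit disc, retain the enlarged networks of its constituent discs, drawn slightly shrunken. Make its ports into nodes, and join consecutive ports along the boundary by links of cost $\omega$ in both directions. For a disc of kind (iii), take the enlarged network of the slit disc and reconnect the severed links across the slit.

Assign to each matrix $D_R$ or $\widetilde D_R$ the least costs in the corresponding enlarged network. These values are finite. The matrices are circular Monge: paths whose endpoints form crossing chords must share a node, and exchanging their final portions there proves (7).

The upper bounds in (i), (ii) and (iii) hold because the paths that witness them are retained. Also $D_R=(\widetilde D_R)^\Lambda$ in (iii), so property (II) supplies the auxiliary variables.

A walk from $s_i$ to $t_i$ in the final enlarged network either follows the original network or costs at least $\omega$. Every original path costs at most $\omega$. Hence $D_{R_0}(s_i,t_i)$ is at least the least path cost for commodity $i$, and (1) implies (15). q.e.d.

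The description depends only on the network and its commodities. It therefore serves for all admissible cost and demand curves, including discontinuous costs.

**Corollary 4A.** *Let $Py+Qv\ge0$ be the description of Theorem 4, and make the equilibrium assumptions of subsection 2.1. Then:*

*(i) The equilibrium total flows are exactly the vectors $x$ in optimal solutions of*

$$\text{minimize }g(x)\quad\text{subject to}\quad x=P^T\mu,\quad Q^T\mu=0,\quad\mu\ge0.$$

*(ii) The minimum of $h(y)$ subject to $Py+Qv\ge0$ is attained, and the minimizing vectors $y$ form the set $T^*\cap Y^+$.*

**Proof.** By (2), the first problem minimizes $g$ over $X^+$. Each $x\in X^+\setminus X$ arises from a point of $X$ by increasing some real link components. If $g(x)$ is finite, that point has a strictly smaller value. So the minimizers over $X^+$ are those over $X$.

For (ii), replacing each negative real link component of $y\in Y$ by zero gives a point of $Y^+$ with the same value of $h$. Thus the minima over $Y$ and $Y^+$ coincide, and both are attained. q.e.d.

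A few interior zones or overpasses can be accommodated by the usual node potentials.

**Corollary 4B.** *Suppose that all paths are feasible and that deleting some $\ell$ nodes leaves a planar network whose remaining zones lie on one face. Then $Y^+$ has a sparse description of size $(M+K^2)\,2^{O(\sqrt{\log M})}+O(\ell n)$.*

**Proof.** Impose $y_k\ge0$ on all real links. Apply Theorem 4 to the remaining network and to the commodities that still have a path in it.

For each deleted node $w$, introduce node variables $\pi$ and $\sigma$ with $\pi_w=\sigma_w=0$. For each link $k$ of the full network, from $u$ to $u'$, require $\pi_{u'}\le\pi_u+y_k$ and $\sigma_u\le\sigma_{u'}+y_k$. For each commodity $i$, from $s$ to $t$, require $y_i+\sigma_s+\pi_t\ge0$.

These constraints imply the circuit inequality for every path through $w$. Conversely, for $y\in Y^+$ they are satisfied by the least costs from and to $w$, truncated at $\max_{i\le r}|y_i|$. q.e.d.

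## 7. Lower Bounds

Two short arguments show the limits of Theorem 4. The second is an application of the standard "fooling set" method, which goes back in this setting to Yannakakis [19].

Define the *overpass grid* of order $N$ as follows. There are $N$ northbound streets. Each passes first over $N$ eastbound "origin streets" and then over $N$ eastbound "destination streets". At each overpass of the first kind, a ramp leads onto the northbound street. At each overpass of the second kind, a ramp leads off it. There is one commodity from the west end of each origin street to the east end of each destination street.

Thus $K=2N$, $r=N^2$ and $n=\Theta(N^2)$, and all zones lie on the outside of the drawing. The circuits correspond to triples $u=(i,j,k)$, naming an origin street, a northbound street and a destination street.

**Theorem 5.** *For every network, each description of $Y^+$ has size at least $n$. For the overpass grid of order $N$, each description has size at least $N^3$.*

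**Proof.** The cone $X^+$ contains the unit vector of each real link and a circuit vector for each commodity. It therefore has dimension $n$. By (2), it is a linear image of a set of vectors with one coordinate per inequality. This proves the first assertion.

For the second, fix a triple $u^0=(i_0,j_0,k_0)$ and put

$$\xi_i\triangleq[i=i_0],\qquad\eta_j\triangleq[j<j_0],\qquad\chi_k\triangleq[k=k_0].$$

Let $y(u^0)$ have the values $|\xi_i-\eta_j|$ and $|\eta_j-\chi_k|$ on the corresponding ramps, $-|\xi_i-\chi_k|$ on the return links, and zero elsewhere. Then

$$\langle\delta^u,y(u^0)\rangle=2\,[\xi_i=\chi_k\ne\eta_j],$$

so $y(u^0)\in Y^+$. This value is positive exactly when

$$(i=i_0,\ k=k_0,\ j\ge j_0)\quad\text{or}\quad(i\ne i_0,\ k\ne k_0,\ j<j_0).$$

Hence $\langle\delta^u,y(u)\rangle>0$. For $u\ne u'$, at least one of $\langle\delta^u,y(u')\rangle$ and $\langle\delta^{u'},y(u)\rangle$ is zero.

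Given a description, extend each $y(u)$ to a solution. By (2), the form $\langle\delta^u,y\rangle$ is a nonnegative combination of the left sides of the inequalities. Some inequality with a positive multiplier is strict at the solution extending $y(u)$. Assign it to $u$.

If $u\ne u'$ were assigned the same inequality, both $\langle\delta^u,y(u')\rangle$ and $\langle\delta^{u'},y(u)\rangle$ would be positive. So the $N^3$ assigned inequalities are distinct. q.e.d.

**Corollary 5A.** *Fix $\epsilon>0$. For networks satisfying the hypotheses of Theorem 4 and $r\ge\epsilon K^2$, the least size of a description of $Y^+$ lies between $n$ and $n\,2^{O(\sqrt{\log n})}$. For overpass grids it is $\Theta(n^{3/2})$.*

This follows from Theorems 4 and 5, together with the description of size $O(KM)$ that uses node potentials for each origin. In particular, turning every overpass of the grid into an ordinary intersection greatly increases the number of paths, yet lowers the least size from $\Theta(n^{3/2})$ to $n^{1+o(1)}$.

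## 8. Computational Considerations

In Corollary 4A(i), each constraint $\mu_j\ge0$ can be regarded as one more separable convex term in the objective. The remaining constraints define a vector space. For the planar networks of Corollary 5A, the multicommodity equilibrium problem can thus be returned to the vector-space form used in monotone network theory, with $n^{1+o(1)}$ variables, equations and nonzero coefficients.

The result is asymptotic. We have not optimized the factor $2^{O(\sqrt{\log n})}$, and we make no claim about running times or about savings on networks of practical size. The formulation gives total link flows and equilibrium costs. Its auxiliary variables are not path flows, which must be recovered separately if they are wanted.

The proof uses the feasibility of all paths when it exchanges the final portions of two crossing paths. It therefore does not cover the arbitrary preselected path families allowed in [8]. Two questions remain open here: whether the factor $2^{O(\sqrt{\log n})}$ can be replaced by a power of $\log n$, and whether size $n^{1+o(1)}$ is attainable for planar networks with zones in arbitrary positions.
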